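# From Small Connected Batches to Large Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological regularization makes samples of one fixed size $b$ connected with high probability. We ask what this guarantees for larger samples. Let $c_n$ be the probability that $n$ i.i.d. points in a metric space are $\beta$-connected. We show that $c_n^{1/(n-1)}$ never decreases in $n$, whatever the space and the measure. We then determine the exact minimum of $c_{b'}$ given $c_b$, for all $b'>b$, in two regimes: for $b\ge16$ and $c_b\ge1/5$, and for every fixed exponential decay rate of $c_b$ once $b$ is large. The minimum is attained by well-separated atoms, all of equal mass except for one lighter atom. The same results hold for connectivity of random graphs sampled from a graphon.

## 1. Introduction

Hofer et al. (2020) call a probability measure $(b,c)$-connected if an i.i.d. batch of size $b$ is $\beta$-connected with probability at least $c$. They show that this property concentrates mass, and they encourage it in the representation space of a neural network using batches of size $b=16$.

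The number $b$ is chosen for the convenience of optimization, and it is not clear how much the property depends on it. Enlarging a batch has two opposing effects: a new point may join components, or it may be isolated. The probability of being connected can therefore move in either direction. This raises the question studied here:

*If a measure is $(b,c)$-connected and $b'>b$, what is the largest $c'$ for which it must be $(b',c')$-connected?*

For well-separated atoms of masses $p_i$, a batch of size $n$ is connected with probability $\sum_i p_i^n$, and the question becomes a comparison of Rényi entropies. In general, connectivity is a global property of the batch with no such formula.

Our **contributions** are as follows. First, we prove that the monotonicity of Rényi entropies extends to connectivity probabilities on arbitrary spaces (Theorem 1). Second, we find the optimal $c'$ for a wide range of parameters, including $b=16$ with any $c\ge1/5$ (Theorem 2). In this range no geometry is worse than a set of atoms. Third, we prove the inequality behind the large-$b$ case, which bounds how much the neighborhoods of distinct clusters overlap (Lemma S3).

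### 1.1. Related work

Connectivity of random geometric graphs and graphon samples is usually studied for a given model as the sample size tends to infinity (Penrose, 1997; Janson, 2008; Gacitúa Fuentes et al., 2026). Hofer et al. (2020) allow arbitrary measures but keep $b$ fixed. *We compare two finite sample sizes, uniformly over all measures.* We know of no earlier treatment of this problem.

For separated atoms, the extremal distributions below are known from the joint range of Rényi entropies (Harremoës & Topsøe, 2001; Harremoës, 2009). Leinster & Cobbold (2012) extend Rényi entropies to spaces with a similarity structure. Their quantities are power means and do not involve connectivity. The same extremal weights occur in the triangle and clique density theorems (Razborov, 2008; Reiher, 2016). The former implies the answer to our question for $(b,b')=(2,3)$; see §2.4.

Technically, our starting point is due to Fomin & Villanger (2012). They show that a vertex of a graph lies in at most $\binom{j+f}{j}$ connected sets with $j+1$ vertices and $f$ outside neighbors, a variant of the set-pair inequality of Bollobás (1965). Lemma 1 is a weighted, continuous form of this fact, proved by the classical random-order argument. Bounds on the common boundary of two clusters go back to Aizenman et al. (1987); see Hutchcroft (2020) and Chebunin & Last (2024). To obtain exact results, we need a bound that is *linear* in the probability of a cut vertex, so that it vanishes on the extremal measures.

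### 1.2. Notation & setup

Let $Q$ be a Borel probability measure on a separable metric space $(\mathcal Z,d)$, for example the distribution of the representations of one class. Fix $\beta>0$ and write $z\sim z'$ if $d(z,z')<\beta$. A tuple $S=(z_1,\dots,z_n)$ is *connected* if $\sim$ defines a connected graph on its entries. This is $\beta$-connectivity in the sense of Hofer et al. (2020). Let $\mathcal C_n$ be the set of connected $n$-tuples, and put
$$c_n=Q^n(\mathcal C_n),\qquad N(S)=\{y: y\sim z_i\text{ for some }i\},\qquad T(S)=Q(N(S)).$$
Integrals over $\mathcal C_n$ are taken with respect to $Q^n$. For i.i.d. points $Z_i$ with law $Q$, let
$$\kappa_n=\mathbb P\big[(Z_1,\dots,Z_n)\notin\mathcal C_n,\ (Z_1,\dots,Z_{n+1})\in\mathcal C_{n+1}\big].$$
Splitting on whether the first $n$ points are connected gives
$$c_{n+1}=\int_{\mathcal C_n}T+\kappa_n. \tag{1}$$
All proofs not given in the main text are in the supplementary material.

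## 2. Transferring connectivity

By Eq. (1), connectivity transfers well if connected batches have heavy neighborhoods. We first show that connected batches with light neighborhoods are rare.

### 2.1. A universal inequality

**Lemma 1.** *For $n\ge2$ and every $z\in\mathcal Z$,*
$$\int \mathbb 1_{\mathcal C_n}(z,S)\,T(z,S)^{1-n}\,dQ^{n-1}(S)\le1 .$$
*This holds for every finite measure $Q$. For a probability measure, it gives $\int_{\mathcal C_n}T^{1-n}\le1$.*

**Theorem 1.** *For all $2\le b\le b'$ we have $c_{b'}\ge c_b^{(b'-1)/(b-1)}$.*

*Proof.* Hölder's inequality, Eq. (1) and Lemma 1 give
$$c_n\le\Big(\int_{\mathcal C_n}T\Big)^{\frac{n-1}n}\Big(\int_{\mathcal C_n}T^{1-n}\Big)^{\frac1n}\le c_{n+1}^{\frac{n-1}n}.$$
Apply this for $n=b,\dots,b'-1$. ∎

Equality holds for $k$ separated atoms of mass $1/k$. For other values of $c_b$, equality would ask for a fractional number of atoms, which suggests that more is true.

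### 2.2. The optimal transfer

**Definition 1.** For $a\in(0,1]$, let $k=\lfloor1/a\rfloor$ and $r=1-ka\in[0,a)$. Let $Q_a$ consist of $k$ atoms of mass $a$ and one of mass $r$, at pairwise distances at least $\beta$. Put
$$F_n(a)=c_n(Q_a)=ka^n+r^n .$$

For $n\ge2$, $F_n$ is an increasing bijection of $(0,1]$. Hence every $c\in(0,1]$ equals $F_b(a)$ for exactly one $a$.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $b_0(\varepsilon)$ with the following property. Let $b\ge2$ and $a\in(0,1]$ satisfy one of*

1. *$r=0$;*
2. *$b\ge16$ and $a\ge9/10$;*
3. *$b\ge b_0(\varepsilon)$ and $a-r\ge\varepsilon$.*

*Then, for every space, every $Q$ and every $b'\ge b$,*
$$c_b\ge F_b(a)\quad\Longrightarrow\quad c_{b'}\ge F_{b'}(a). \tag{2}$$
*The measure $Q_a$ attains equality for all $b'$ simultaneously.*

Since $F_b(9/10)<1/5$ for $b\ge16$, condition 2 covers every $c\ge1/5$. Since $a>r$ always, condition 3 covers every fixed $a$ once $b$ is large.

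Under condition 1, Eq. (2) follows from Theorem 1. For the other conditions we prove a linear inequality between $c_n$ and $c_{n+1}$. Put
$$\theta=\frac{a^n-r^n}{a^{n-1}-r^{n-1}},\qquad\lambda=\frac{n+1}n\theta,\qquad\psi(t)=t^n(\lambda-t),\qquad V=k\psi(a)+\psi(r). \tag{3}$$

**Proposition 1.** *If condition 2 or 3 holds with $n$ in place of $b$, then*
$$\int_{\mathcal C_n}(\lambda-T)\le V+\kappa_n. \tag{4}$$

*Proof of Theorem 2.* We have $V=\lambda F_n(a)-F_{n+1}(a)$. By Eq. (1), Eq. (4) therefore reads
$$c_{n+1}-F_{n+1}(a)\ge\lambda\,(c_n-F_n(a)).$$
Conditions 2 and 3 persist as $n$ grows, so induction gives Eq. (2). ∎

**Why atoms are extremal.** Let sample points arrive one by one, and record every component that has exactly $n$ points at some time.

*Observation 1.* The left side of Eq. (4) is the expected sum of $\psi(T)$ over the recorded components. If their neighborhoods were disjoint, their masses would sum to at most $1$, and we would be back in the atomic problem.

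*Observation 2.* A point in two such neighborhoods joins two components. Overlap thus creates cut vertices, and these increase $\kappa_n$.

The proof shows that the increase in $\kappa_n$ outweighs everything gained from overlap.

### 2.3. Ramifications

**Quantifying the transfer.** Two elementary bounds serve as a baseline. Gluing batches along common points and applying Jensen's inequality gives $c_{b'}\ge c_b^{\lceil(b'-1)/(b-1)\rceil}$. This recovers Theorem 1 when $b-1$ divides $b'-1$. Deleting points gives $1-c_{b'}\le\frac{b'}b(1-c_b)$. For $b=16$, the guarantees for $c_{b'}$ compare as follows.

| $c_{16}$ | $b'$ | Best elementary bound | Theorem 1 | Theorem 2 (optimal) |
|---|---|---|---|---|
| 0.9 | 128 | 0.387 | 0.410 | 0.430 |
| 0.5 | 24 | 0.250 | 0.345 | 0.354 |
| 0.2 | 32 | 0.008 | 0.036 | 0.040 |

**An absolute mass bound.** The concentration results of Hofer et al. (2020) are relative to the unknown mass of a reference set. Lemma 1 needs no such set, since it implies
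$$Q^b\{S\in\mathcal C_b:T(S)\le t\}\le t^{b-1}.$$
Fix the feature extractor and $\beta$, and draw a held-out batch $S$ from one class. Outside an event of probability $\delta$, the following holds: if $S$ is connected and $N(S)$ lies in the decision region of the class, then the error on that class is at most $\log(1/\delta)/(b-1)$.

**Graphons.** Every finite graph, with loops added, arises from a metric with values $1$ and $2$ and $\beta=3/2$. The inequalities in Theorem 1 and Proposition 1 are closed conditions on the numbers $c_n$, so they pass to graph limits. Both theorems thus hold for the probability that a $W$-random graph on $n$ vertices is connected.

### 2.4. Limitations

We conjecture that Eq. (2) holds for all $b\ge2$ and all $a$, but we have not proved this. For large $b$, the remaining cases are those where $a-r$ is small. For $b<16$, only condition 1 is available. We have not tried to optimize the constants or $b_0(\varepsilon)$.

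The conjecture does hold for $(b,b')=(2,3)$. Let $t_i$ be the probability that three points span $i$ edges, so that $t_0=1-3c_2+t_2+2t_3$. Razborov's theorem, applied to the complement graph, says that $Q_a$ minimizes $t_0$ given $c_2=F_2(a)$. Hence $2c_3\ge t_2+2t_3\ge2F_3(a)$.

## 3. Discussion

The number $-\frac1{n-1}\log c_n$ is defined for every metric measure space and every scale. On separated atoms it is the Rényi entropy of order $n$. Theorem 1 shows that it is always nonincreasing in $n$. Theorem 2 shows that, in the stated regimes, it also obeys the sharp upper bound on a Rényi entropy in terms of one of lower order. For regularization, connectivity at one batch size thus implies connectivity at all larger sizes at a known rate. When $b\ge16$ and $c_b\ge1/5$, a worst case is simply a class split into two distant points.

---

# Supplementary Material

We prove Lemma 1 in §S1 and three auxiliary inequalities in §S2. Proposition 1 is proved in §S3 under condition 2 and in §S4 under condition 3. Throughout, $\kappa=\kappa_n$.

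## S1. Clusters – Proof of Lemma 1

Let $\Pi$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\Lambda=Q\otimes d\tau$. The coordinates of a point are its *location* and its *time*. We use the multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4): for measurable $g\ge0$,
$$\mathbb E\sum_{p_1,\dots,p_j\in\Pi\text{ distinct}}g(p_1,\dots,p_j,\Pi)=\int\mathbb E\,g(p_1,\dots,p_j,\Pi\cup\{p_1,\dots,p_j\})\,d\Lambda^j .$$

**Definition S1.** A *cluster* is a set of $n$ points of $\Pi$, with locations $S\in\mathcal C_n$ and latest time $\tau$, such that no other point lies in $N(S)\times(0,\tau]$. We say it is *born* at time $\tau$.

A cluster is a component of the graph on the points present at its birth. *Distinct clusters are therefore disjoint, with no edge between them.* Otherwise the earlier one would be contained in the later one, and they have the same size.

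**Lemma S1.** *For symmetric measurable $g\ge0$,*
$$\mathbb E\sum_{\text{clusters}}g(S)=\int_{\mathcal C_n}g\,T^{-n}.$$

*Proof.* Inserted points with locations $S\in\mathcal C_n$ and times $\tau_1,\dots,\tau_n$ form a cluster with probability $e^{-T\max\tau_i}$. Apply the Mecke equation and
$$\frac1{n!}\int_{(0,\infty)^n}e^{-T\max\tau_i}\,d\tau_1\cdots d\tau_n=\int_0^\infty\frac{\tau^{n-1}}{(n-1)!}e^{-T\tau}d\tau=T^{-n}.\qquad∎$$

*Proof of Lemma 1.* Add a point at location $z$ and time $0$. Its component only grows with time, so at most one cluster contains it. The computation above, with $n-1$ inserted points, shows that the expected number of such clusters is the integral in Lemma 1. The total mass of $Q$ was not used. ∎

In particular, $T>0$ almost everywhere on $\mathcal C_n$.

## S2. Overlap and cut vertices

Define the *leak* of a tuple by
$$L(S)=Q^2\{(y,z):y\in N(S),\ z\notin N(S),\ y\sim z\}.$$

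**Lemma S2.** *For $n\ge3$, $\int_{\mathcal C_n}L/T\le\kappa$.*

*Proof.* Let $S\in\mathcal C_n$ and let $(y,z)$ be counted by $L(S)$. Root a spanning tree of $S$ at a neighbor of $y$, and delete a leaf $z_i$ other than the root. The remaining tuple $S^i$ is connected and satisfies
$$y,z_i\in N(S^i),\qquad z\notin N(S^i),\qquad T(S^i)\le T(S).$$
Summing over $i$ and integrating $z_i$ over $N(S^i)$ gives $\int_{\mathcal C_n}L/T\le n\int_{\mathcal C_{n-1}}L$.

For $i\le n$, consider the event that $Z_1,\dots,Z_n$ have exactly two components, $\{Z_i\}$ and the rest, both adjacent to $Z_{n+1}$. Its probability is $\int_{\mathcal C_{n-1}}L$. For $n\ge3$ these $n$ events are disjoint, and all lie in the event defining $\kappa$. ∎

For two sets of masses $T,T'>0$ whose intersection has mass $O$, put
$$w=(TT')^{n/2}\,O\,\exp\Big(\frac{(n-1)O^2}{8\min(T,T')^2}\Big). \tag{S1}$$
For two clusters, $w$ refers to their neighborhoods.

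**Lemma S3.** *For $n\ge3$, the sum of $w$ over unordered pairs of distinct clusters has expectation at most $2n\kappa$.*

*Proof.* Let $S,S'\in\mathcal C_n$ have no edge between them, and put $A=T-O$ and $B=T'-O$. By the Mecke equation, ordered pairs of clusters have intensity
$$D=\iint\frac{(\tau\tau')^{n-1}}{(n-1)!^2}\,e^{-A\tau-B\tau'-O\max(\tau,\tau')}\,d\tau\,d\tau'\le\Big(A+\frac O2\Big)^{-n}\Big(B+\frac O2\Big)^{-n}$$
at $(S,S')$, where we used $\max(\tau,\tau')\ge(\tau+\tau')/2$. Now $T/2\le A+O/2\le T$, and
$$AT=(A+O/2)^2-O^2/4\le(A+O/2)^2e^{-O^2/(4T^2)}.$$
Consequently,
$$T^{n/2}(A+O/2)^{-n}\le2\,T^{-1/2}A^{-(n-1)/2}e^{-(n-1)O^2/(8T^2)},$$
and likewise for $T'$ and $B$. Multiplying the two bounds and using the AM–GM inequality gives
$$Dw\le2O\Big(\frac{B^{1-n}}T+\frac{A^{1-n}}{T'}\Big).$$
By symmetry, the expectation in the lemma is at most $2\iint OB^{1-n}/T$, integrated over such pairs $(S,S')$.

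Fix $S$, and let $\mu$ be the restriction of $Q$ to $\mathcal Z\setminus N(S)$. All entries of $S'$ lie in this set. Moreover,
$$B=\mu(N(S')),\qquad O\le\sum_{z\in S'}Q(N(z)\cap N(S)).$$
Lemma 1 for $\mu$ gives
$$\int_{\mathcal C_n}OB^{1-n}\,d\mu^n(S')\le n\int Q(N(z)\cap N(S))\,d\mu(z)=nL(S).$$
Lemma S2 completes the proof. ∎

From now on we use the notation of Eq. (3).

**Lemma S4.** *If $Q(R)=m\le\theta$, then $\int_E(\lambda-T)\le\psi(m)$ for every measurable $E\subseteq\mathcal C_n\cap R^n$.*

*Proof.* Put $T_R=Q(N(S)\cap R)\le T$. In $R^{n+1}$, consider the event that the first $n$ points are connected and the last is adjacent to one of them. For each $i\le n+1$, also consider the event that point $i$ is isolated and the others are connected. These $n+2$ events are disjoint, so
$$\int_{\mathcal C_n\cap R^n}\big(T_R+(n+1)(m-T_R)\big)\le m^{n+1}.$$
Divide by $n$. Since $\lambda-\frac{n+1}nm\ge0$, we obtain
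$$\int_{\mathcal C_n\cap R^n}(\lambda-T_R)\le\frac{m^{n+1}}n+\Big(\lambda-\frac{n+1}nm\Big)m^n=\psi(m).$$
The integrand is nonnegative and at least $\lambda-T$. ∎

**Properties of $\psi$.** We have $\theta\ge a$, $\psi'(t)=(n+1)t^{n-1}(\theta-t)$ and $\psi'(a)=\psi'(r)$. On $[0,\infty)$, $\psi$ increases up to its maximum $\psi(\theta)=\theta^{n+1}/n$ and then decreases. For $-n\le y\le1$,
$$\frac{\psi(\theta(1+y/n))}{\psi(\theta)}=\Big(1+\frac yn\Big)^n(1-y)\le e^y(1-y). \tag{S2}$$
For $|y|\le1$ we have $e^y(1-y)=1-\int_0^yve^v\,dv\le1-y^2/6$. Hence, for $t\ge0$ and $0\le x\le1$,
$$|t-\theta|\ge x\theta/n\quad\Longrightarrow\quad\psi(t)\le(1-x^2/6)\,\psi(\theta). \tag{S3}$$

## S3. Two atoms – Proof of Proposition 1 under condition 2

Here $n\ge16$, $a\ge9/10$, $k=1$ and $r=1-a$. We select at most one cluster and bound from below the chance that a given cluster is selected.

**Part I: Auxiliary functions.** For $t\in(1/2,1]$ let
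$$\vartheta(t)=\frac{t^n-(1-t)^n}{t^{n-1}-(1-t)^{n-1}}.$$
With $t/(1-t)=e^{2v}$, we get $1/\vartheta-1=\sinh((n-2)v)/\sinh(nv)$, which decreases in $v$. So $\vartheta$ increases, and $\theta=\vartheta(a)\le1$. The derivative of $\psi(t)+\psi(1-t)$ has the sign of $\theta-\vartheta(t)$. Therefore
$$\psi(t)+\psi(1-t)\le V\quad\text{on }[0,1], \tag{S4}$$
and in particular $\psi(\theta)\le V$.

Put
$$G(x)=\sum_{i=0}^{n-1}\binom{n-1+i}ix^i,\qquad I(t)=t^nG(1-t).$$
Then $I(t)$ is the probability that the $n$-th success precedes the $n$-th failure in Bernoulli($t$) trials. It is increasing, and $I(t)+I(1-t)=1$.

We have $G'(x)=\sum_{i\le n-2}(n+i)\binom{n-1+i}ix^i$. On $[0,1]$, the last term of $G$ is at most twice the preceding one. Thus $n/3\le G'/G\le2n$ on $[0,1]$. Define
$$g(t)=\frac{\psi(t)}{VI(t)}=\frac{\lambda-t}{VG(1-t)},\qquad\alpha(t)=\min\{1,g(t)_+\}.$$
Where $g>0$, we have $(\log g)'\le2n$. On $[0,1/2]$, we have $(\log g)'\ge n/3-5/2>0$. Also $g(1/2)\le1$ by Eq. (S4). It follows that $\alpha=g$ on $[0,1/2]$ and that
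$$\alpha(t')\le\alpha(t)+2n(t'-t)_+\qquad(0\le t\le1/2,\ 0\le t'\le1). \tag{S5}$$

Call a cluster *heavy* if $g(T)>1$. Then $T>1/2$, so $\psi(T)>V/2\ge\psi(\theta)/2$. Since $3e^{-2}<1/2$, Eq. (S2) gives $T>\theta(1-2/n)$. Hence
$$T>0.7875\quad\text{and}\quad\lambda-T<3/n\qquad\text{for heavy clusters.} \tag{S6}$$

**Part II: The selection rule.** Select the first cluster born with probability $\alpha(T)$. If it is rejected, select the first heavy cluster, provided there is one. As in Lemma S1, the Mecke equation gives
$$1\ge\int_{\mathcal C_n}T^{-n}\sigma(S), \tag{S7}$$
where $\sigma(S)$ is the selection probability given that $S$ forms a cluster.

Under this conditioning, the birth time $\tau$ is gamma distributed with shape $n$ and rate $T$. The other points up to time $\tau$ form a Poisson process on $\mathcal Z\setminus N(S)$. Their number $K$ is thus distributed as the number of failures before the $n$-th success in Bernoulli($T$) trials. Given $K$, their locations are i.i.d. from $Q$ conditioned on $\mathcal Z\setminus N(S)$.

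If $K<n$, our cluster is born first. For non-heavy clusters this gives
$$\sigma\ge I(T)\alpha(T)\ge\psi(T)/V .$$

Now let the cluster be heavy. If $T=1$, then $\sigma=1\ge\psi(T)/V$, so assume $T<1$. Let $X$ be the sum of $Q(N(z)\cap N(S))$ over the $K$ other points. Every earlier cluster has $T'\le1-T+X$.

Our cluster is passed over only if an earlier cluster is selected first or an earlier cluster is heavy, in which case $\alpha(T')=1$. Given the points, this has probability at most the largest $\alpha(T')$ among earlier clusters. By Eqs. (S5) and (S4),
$$\sigma\ge1-I(1-T)\,\alpha(1-T)-2n\,\mathbb E[X;K\ge n]\ge\frac{\psi(T)}V-2n\,\mathbb E[X;K\ge n].$$

**Part III: The error term.** The identity $i\binom{n-1+i}i=n\binom{n-1+i}{i-1}$ gives
$$\mathbb E[X;K\ge n]=\frac L{1-T}\,\mathbb E[K;K\ge n]=\frac{nL}T\,\omega,\qquad\omega=\mathbb P[\mathrm{Bin}(2n-1,1-T)\ge n-1].$$
By Eq. (S6),
$$\omega\le2^{2n-1}(1-T)^{n-1}T^n\le2\cdot0.67^{\,n-1}\le\frac1{7n}\qquad(n\ge16).$$
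Heaviness and $I(T)\ge1-\omega$ give $VT^{-n}\le(\lambda-T)/I(T)\le3/(n(1-\omega))$. Therefore
$$2n^2\omega\,VT^{-n}\le\frac{6n\omega}{1-\omega}\le1 .$$
So $VT^{-n}\sigma\ge\lambda-T-L/T$ for all clusters, heavy or not. Inserting this into Eq. (S7) and applying Lemma S2 proves Eq. (4). ∎

## S4. Many atoms – Proof of Proposition 1 under condition 3

Here $a-r\ge\varepsilon$, so $a\ge\varepsilon$ and $k\le1/\varepsilon$. Every estimate below holds once $n$ exceeds a bound depending only on $\varepsilon$.

We have $0\le\theta-a\le r(r/a)^{n-2}\le r(1-\varepsilon)^{n-2}$. Thus $r/2\le1-k\theta\le r$, $\theta\le1$ and $\lambda\le2$. Put
$$\ell=a-\frac\varepsilon{4k},\qquad s=a-\frac\varepsilon2 .$$
Then
$$(k+1)\ell\ge1+\frac\varepsilon2,\qquad1-k\ell\le s-\frac\varepsilon4,\qquad\frac s\ell\le1-\frac\varepsilon4,\qquad\frac\ell a\le1-\frac{\varepsilon^2}4. \tag{S8}$$
We will repeatedly use that $s^n/\ell^n$ and $\ell^n/\psi(\theta)$ are exponentially small in $n$. A set is called *large* if its mass is at least $\ell$.

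### Part I: The atomic problem

We claim that, for $t\in[\ell,\lambda]^k$,
$$H(t):=\sum_{i=1}^k\psi(t_i)+\psi\Big(\Big(1-\sum_it_i\Big)_+\Big)\le V. \tag{S9}$$
Consider the cube $\max_i|t_i-\theta|\le\theta/(2n)$, which contains $(a,\dots,a)$. On it,
$$\psi''(t_i)=(n+1)t_i^{n-2}\big((n-1)\theta-nt_i\big)\le-\ell^n.$$
The last term of $H$ is $C^2$, and the eigenvalues of its Hessian are at most $kn^2s^{n-2}$. So $H$ is concave on the cube. Since $\psi'(a)=\psi'(r)$, its maximum there is $H(a,\dots,a)=V$. Evaluating at $(\theta,\dots,\theta)$ gives
$$k\psi(\theta)+\psi(r/2)\le V. \tag{S10}$$
Outside the cube, Eq. (S3) gives $H\le(k-\frac1{24})\psi(\theta)+2s^n\le k\psi(\theta)\le V$. This proves Eq. (S9).

### Part II: Very light neighborhoods

We choose a threshold $t_0$, and define a function $\Gamma$ on finite indexed families $\mathcal F$ of measurable sets.

*Case 1: $r\ge n^{-3}$.* Put $t_0=n^{-4}$ and $\Gamma(\mathcal F)=2t_0^{n-1}\,Q(\mathcal Z\setminus\bigcup\mathcal F)$.

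*Case 2: $r<n^{-3}$.* Put $t_0=n^{-2}$. Let $R$ be the complement of the union of the large members of $\mathcal F$, and put
$$\Gamma(\mathcal F)=\int_{\mathcal C_n\cap R^n\cap\{T\le t_0\}}(\lambda-T).$$

In both cases $\Gamma\le2t_0^{n-1}$ (in Case 2 by Lemma 1), and deleting a member of $\mathcal F$ cannot decrease $\Gamma$.

Let $\mathcal F_\Pi$ be the family of neighborhoods of the clusters with $T>t_0$. Its expected size is at most $1/t_0$, by Lemmas 1 and S1. We claim that
$$J:=\int_{\mathcal C_n\cap\{T\le t_0\}}(\lambda-T)\le\mathbb E\,\Gamma(\mathcal F_\Pi)+\frac\kappa2. \tag{S11}$$

In Case 1, the same two lemmas give
$$J\le2t_0^{n-1}\int_{\mathcal C_n\cap\{T\le t_0\}}T^{1-n}\le2t_0^{n-1}\,\mathbb E\Big[1-\sum_{\mathcal F_\Pi}T\Big]\le\mathbb E\,\Gamma(\mathcal F_\Pi).$$

In Case 2, a union bound over the entries of a tuple, followed by Lemma 1, gives
$$J-\mathbb E\,\Gamma(\mathcal F_\Pi)\le2nt_0^{n-1}\int_{\{y:\,T(y)\le t_0\}}\mathbb P[y\notin R]\,dQ(y).$$
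Fix $y$ with $T(y)\le t_0$. By Lemma S1, $\mathbb P[y\notin R]\le\ell^{-n}Q^n(E_y)$, where
$$E_y=\{S\in\mathcal C_n:T(S)\ge\ell,\ y\in N(S)\}.$$
Every $S\in E_y$ has an entry $v$ with $T(v)\ge\ell/n$. Take a shortest path in $S$ from $N(y)$ to $v$. Its vertices $v_1,\dots,v_j$ satisfy
$$v_1\in N(y),\qquad v_2,\dots,v_j\notin N(y),\qquad T(v_j)\ge\ell/n.$$
Let $\mu_j$ be the $Q^j$-measure of the sequences $v_1\sim\dots\sim v_j$ with these three properties. Then $Q^n(E_y)\le\sum_{j\le n}n^j\mu_j$.

Let $\pi(y)$ be the measure of the connected $n$-tuples with exactly one entry in $N(y)$. Appending $n-j$ points of $N(v_j)\setminus N(y)$ to a sequence as above produces such a tuple. That set has mass at least $\ell/(2n)$, so $\pi(y)\ge\mu_j(\ell/(2n))^{n-j}$ for each $j$. Hence
$$Q^n(E_y)\le n(2n/\ell)^n\,\pi(y).$$
Furthermore, $\int\pi\,dQ\le n\kappa$, because the unique neighbor of $y$ is a cut vertex of the resulting $(n+1)$-tuple. Altogether,
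$$J-\mathbb E\,\Gamma(\mathcal F_\Pi)\le2n^5\Big(\frac2{n\ell^2}\Big)^n\kappa\le\frac\kappa2 .$$

### Part III: A deterministic inequality

Let $\mathcal F=(N_1,\dots,N_Y)$ be any finite family with masses $T_1\ge\dots\ge T_Y>t_0$. Put $O_{ij}=Q(N_i\cap N_j)$ and define $w_{ij}$ by Eq. (S1). We claim that
$$\Xi:=\sum_i\psi(T_i)+\Gamma(\mathcal F)-\frac1{4n}\sum_{i<j}w_{ij}\le V. \tag{S12}$$
Suppose not, and take a counterexample with $Y$ minimal.

**Overlaps are small.** Deleting $N_j$ must decrease $\Xi$, so
$$\sum_{i\ne j}w_{ij}<4n\psi(T_j)\le8nT_j^n.$$
Thus $T_j<\lambda$ and
$$\sum_{i<j}O_{ij}\exp\Big(\frac{(n-1)O_{ij}^2}{8T_j^2}\Big)\le8n\qquad\text{for each }j.$$
Put $\rho=n^{-1/4}$. A term with $O_{ij}\ge\rho T_j$ would be at least $n^{-5}e^{(n-1)/(8\sqrt n)}>8n$. Hence
$$O_{ij}\le\rho T_j\qquad(i<j). \tag{S13}$$
By the Cauchy–Schwarz inequality,
$$(Yt_0)^2\le\int\Big(\sum_i\mathbb 1_{N_i}\Big)^2dQ\le17nY,$$
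so $Y\le17n^9$.

**Exactly $k$ members are large.** By Eqs. (S8) and (S13), the union of $k+1$ large members would have mass at least $1+\varepsilon/2-\binom{k+1}2\rho>1$. With fewer than $k$ large members, Eq. (S10) would give
$$\Xi\le(k-1)\psi(\theta)+2Y\ell^n+2t_0^{n-1}\le k\psi(\theta)\le V .$$

**The other members contribute no more than one atom.** Put
$$R=\mathcal Z\setminus\bigcup_{i\le k}N_i,\qquad m=Q(R),\qquad m_0=\Big(1-\sum_{i\le k}T_i\Big)_+,\qquad\Omega=\sum_{i<j\le k}O_{ij}.$$
Then $m\le m_0+\Omega\le s-\varepsilon/8$. Since $0\le\psi'\le(n+1)s^{n-1}$ on $[0,s]$, we have
$$\psi(m)\le\psi(m_0)+\frac{\ell^n}{4n}\,\Omega. \tag{S14}$$

Let $p=Q(N_{k+1}\cap R)$, with $p=0$ if $Y=k$, and let $u=m-p$. If $Y>k$, Eq. (S13) gives $T_{k+1}\le m+k\rho\le s$ and $p\ge\frac34T_{k+1}$. Since $4n(n+1)s^{n/2-1}\le\ell^{n/2}$,
$$\psi(T_{k+1})-\psi(p)\le(n+1)T_{k+1}^{n-1}\sum_{i\le k}O_{i,k+1}\le\frac1{4n}\sum_{i\le k}w_{i,k+1}.$$

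For $j>k+1$, Eq. (S13) gives $T_j\le u+(k+1)\rho T_j$. Together with $T_j\le T_{k+1}$, this shows $T_j\le\frac43\min(u,p)\le\frac23m$. Therefore
$$\sum_{j>k+1}\psi(T_j)\le2Y\cdot\frac43u\Big(\frac23m\Big)^{n-1}\le\frac\varepsilon4\,um^{n-1}.$$

Finally, $\psi(t)/t$ increases on $[0,s]$, so
$$\psi(m)-\psi(p)\ge um^{n-1}(\lambda-m)\ge\frac\varepsilon2\,um^{n-1}.$$
The last three displays yield
$$\Xi\le\sum_{i\le k}\psi(T_i)+\psi(m)-\frac{\ell^n}{4n}\,\Omega+\Gamma(\mathcal F)-\frac\varepsilon4\,um^{n-1}. \tag{S15}$$

**Conclusion in Case 1.** Here $\Gamma(\mathcal F)\le2t_0^{n-1}u$. If $m\ge2t_0$, the last two terms of Eq. (S15) have a nonpositive sum. Eqs. (S14) and (S9) then give $\Xi\le H(T_1,\dots,T_k)\le V$.

If $m<2t_0$, then
$$\psi(m)+\Gamma(\mathcal F)\le2(2t_0)^n+4t_0^n\le\varepsilon(4t_0)^n\le\psi(r/2),$$
and Eq. (S10) gives $\Xi\le V$.

**Conclusion in Case 2.** Here $\Gamma(\mathcal F)\le\psi(m)$ by Lemma S4. If $Y=k$, the definition of $\Xi$ and Eq. (S14) give $\Xi\le H(T_1,\dots,T_k)\le V$.

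If $Y>k$, then $m_0+\Omega\ge m\ge p\ge\frac34n^{-2}$, and Eq. (S15) gives
$$\Xi\le\sum_{i\le k}\psi(T_i)+4s^n-\frac{\ell^n}{4n}\,\Omega .$$
If $\Omega\ge n^{-2}/4$, this is at most $k\psi(\theta)\le V$. Otherwise $m_0\ge n^{-2}/2$, and
$$kT_k\le1-m_0\le k\theta+n^{-3}-\tfrac12n^{-2}.$$
Hence $\theta-T_k\ge n^{-3}$. By Eq. (S3) with $x=n^{-2}$, we get $\psi(T_k)\le(1-n^{-4}/6)\psi(\theta)$. This loss exceeds $4s^n$, so again $\Xi\le k\psi(\theta)\le V$.

Every case contradicts the choice of $\mathcal F$, which proves Eq. (S12).

### Part IV: Taking expectations

Apply Lemma S1, Eq. (S11), Eq. (S12) and Lemma S3, in this order:
$$\begin{aligned}\int_{\mathcal C_n}(\lambda-T)&=\mathbb E\sum_{\mathcal F_\Pi}\psi(T)+J\\&\le\mathbb E\Big[\sum_{\mathcal F_\Pi}\psi(T)+\Gamma(\mathcal F_\Pi)\Big]+\frac\kappa2\\&\le V+\frac1{4n}\,\mathbb E\sum_{i<j}w_{ij}+\frac\kappa2\\&\le V+\kappa .\end{aligned}$$
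This is Eq. (4). ∎
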